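# Equivalence theorems for the strong convergence of sequential, parallel and random resolvent schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let finitely many m-accretive mappings in a real Hilbert space have a common zero, and call an iterative scheme strongly convergent if all its orbits converge in norm to common zeros. We study schemes that combine the resolvents of all the mappings by a fixed pattern of compositions and convex combinations. For resolvent parameters bounded away from zero and infinity, we prove that strong convergence depends on the scheme only through the relative weights it gives to the mappings. It is also equivalent to almost sure convergence, from every point, of independent random products with these weights. The weights matter in general, but not for subdifferentials. In particular, cyclic projections onto intersecting closed convex sets converge strongly from every point if and only if averaged projections do. For subdifferentials we also determine all orders of application that are always equivalent to the parallel scheme: they are those in which the average time needed to use every mapping is bounded. For every other order both implications fail, even for projections onto convex cones if the order has no immediate repetitions.

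**MSC:** 47H05; 47H09; 47J25

**Keywords:** accretive mapping; common zero; resolvent; cyclic projections; random product; strong convergence

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $t_+=\max\{t,0\}$, and we use the identity

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2. \tag{1.1}$$

A possibly set-valued mapping $A$ in $H$ is accretive if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is m-accretive if, in addition, $I+rA$ is onto for each $r>0$. The resolvent $J=J_r^A=(I+rA)^{-1}$ is then firmly nonexpansive:

$$\|Jx-Jz\|^2+\|(x-Jx)-(z-Jz)\|^2\le\|x-z\|^2. \tag{1.2}$$

Conversely, every firmly nonexpansive self-mapping of $H$ equals $J_1^A$ for some m-accretive $A$. The firmly nonexpansive mappings are stable under convex combinations and under $U\mapsto I-U$. By a subdifferential we mean that of a proper lower semicontinuous convex function. It is m-accretive, and for the indicator function of a closed convex set all its resolvents equal the metric projection. These facts can be found in [1].

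We consider m-accretive mappings $A_1,\dots,A_m$ and always assume that

$$D:=\bigcap_{i=1}^mA_i^{-1}0\ne\emptyset.$$

We write $d(x)=\operatorname{dist}(x,D)$ and $J_i=J_1^{A_i}$. An *orbit* of a scheme $x_{n+1}=U_nx_n$ may start at any index and at any point. The scheme is *strongly convergent* if **every** orbit converges in norm to a point of $D$. A single mapping is regarded as a constant scheme.

The zeros of $A$ are the rest points of the evolution equation $x'+Ax\ni0$. They are classically approximated by

$$x_{n+1}=J^A_{r_n}x_n. \tag{1.3}$$

Rockafellar [2] proved weak convergence when $\inf r_n>0$, and Güler [3] showed that strong convergence can fail.

For several mappings, the basic choices are the sequential and the parallel scheme:

$$x_{n+1}=J_m\cdots J_1x_n,\qquad\qquad x_{n+1}=Wx_n,\quad W:=\frac1m\sum_{i=1}^mJ_i. \tag{1.4}$$

Both converge weakly. Strong convergence is known for projections onto subspaces [4], for odd mappings [5], and under regularity assumptions [6]. Hundal [7] found two convex sets for which the sequential scheme converges only weakly. Bauschke, Matoušková and Reich [8] adapted his example to averaged projections and other methods. More recent counterexamples of this kind appear in [9, 10].

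One may also follow an *order* $\omega=(i_n)$, that is, a sequence in $\{1,\dots,m\}$ taking every value infinitely often:

$$x_{n+1}=J_{i_n}x_n. \tag{1.5}$$

For projections onto subspaces, strong convergence holds if every index recurs with bounded gaps (Sakai [11]), and for almost every order (Melo, da Cruz Neto and de Brito [12]). See also [13] and, for convex sets, [14]. It fails for some orders, by the work of Paszkiewicz [15] and of Kopecká and Müller [16].

In 2014, extending a parallel scheme of Zegeye and Shahzad [17], Wei and Tan [18] combined the two designs in (1.4). On the whole space, their scheme reads

$$\begin{cases}y_n=\beta_nf(x_n)+(1-\beta_n)S_{r_n}x_n,\\ u_n=\vartheta_nf(y_n)+(1-\vartheta_n)W_{r_n}y_n,\\ x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)u_n.\end{cases} \tag{1.6}$$

Here $f$ is a contraction, $\alpha_n,\beta_n,\vartheta_n\in[0,1)$, $S_r=J_r^{A_h}\cdots J_r^{A_1}$, and $W_r=a_0I+\sum_{i>h}a_iJ_r^{A_i}$ is a convex combination with positive coefficients. They obtained weak convergence when $\alpha_n,\beta_n,\vartheta_n$ are summable and $r_n\to\infty$. Their strong convergence theorem requires, among other conditions, $\sum\beta_n=\infty$.

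These results give sufficient conditions or counterexamples for particular schemes. They leave a more basic question open. If the sequential scheme fails to converge strongly on a given problem, can a parallel, hybrid or random scheme succeed?

To answer it, we call $T=(T_r)_{r>0}$ a *pattern* if it is obtained from $I$ and the resolvents $J^{A_i}_{cr}$ ($c>0$) by finitely many compositions and convex combinations with fixed positive coefficients. With $\mathbf e_i$ the unit vectors of $\mathbb R^m$, its *weight* is defined by

$$w(I)=0,\qquad w(J^{A_i}_{cr})=c\,\mathbf e_i,\qquad w(\hat TT)=w(\hat T)+w(T),$$

$$w(\lambda T+(1-\lambda)\hat T)=\lambda w(T)+(1-\lambda)w(\hat T).$$

The pattern is *complete* if all coordinates of $w(T)$ are positive. For example, $W_rS_r$ has weight $(1,\dots,1,a_{h+1},\dots,a_m)$. We study the scheme

$$x_{n+1}=T_{r_n}x_n,\qquad r_n>0, \tag{P}$$

which we denote by $(T,r_n)$.

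An order is cut, from its beginning, into consecutive shortest blocks containing every index. We call these blocks *sweeps* and denote their lengths by $L_1,L_2,\dots$. The order has *bounded mean sweep length* if

$$\sup_k\frac{L_1+\cdots+L_k}{k}<\infty. \tag{B}$$

Section 2 proves the following results, with no compactness, regularity or symmetry assumption.

- For parameters in a compact subset of $(0,\infty)$, complete patterns with proportional weights are strongly convergent on exactly the same problems. For suitably matched parameters, no bounds are needed (Theorem 2.1). Independent random products with the same weights converge almost surely from every point on the same problems (Theorem 2.2).
- For subdifferentials, all complete patterns are equivalent, provided the two parameter sequences agree up to bounded factors (Theorem 2.3).
- For general m-accretive mappings, no two nonproportional positive weights are equivalent (Theorem 2.4).
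- For subdifferentials, (B) is necessary and sufficient for an order always to inherit strong convergence from $W$. It is also necessary and sufficient for the reverse implication (Theorem 2.5).

The closest earlier equivalence results known to us are those of Passty [19] and Güler [3], surveyed in [20]. They compare (1.3) with the evolution equation, for square-summable parameters or for one subdifferential. We borrow their idea of starting one process at a late point of the other. Our comparison errors are controlled by the decrease of the distance to a common zero, so the parameters need not be small. Our counterexamples move a vector along successive quarter circles, an idea due to Genel and Lindenstrauss [21], Baillon [22] and Hundal [7]. We make this motion compete with a damping whose speed depends on the scheme.

Three standard lemmas will be used.

**Lemma 1.1** ([6]) *If $\|x_{n+1}-p\|\le\|x_n-p\|$ for all $n$ and all $p\in D$, then $d(x_n)$ is nonincreasing, and $\{x_n\}$ converges in norm to a point of $D$ if and only if $d(x_n)\to0$.*

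This applies to all orbits of (P) and (1.5). We call such an orbit *bad* if $\lim d(x_n)>0$.

**Lemma 1.2** *Let the $U_n$ be nonexpansive and form a strongly convergent scheme. If $\sum\|x_{n+1}-U_nx_n\|<\infty$, then $\{x_n\}$ converges in norm to a point of $D$.*

Indeed, the exact orbit starting from $x_N$ at index $N$ stays within $\sum_{n\ge N}\|x_{n+1}-U_nx_n\|$ of $\{x_n\}$.

The mappings $x_n\mapsto x_{n+1}$ in (1.6) are nonexpansive, and on bounded sets they differ from $W_{r_n}S_{r_n}$ by $O(\alpha_n+\beta_n+\vartheta_n)$. If these coefficients are summable, comparison with a point of $D$ shows that the orbits are bounded. Lemma 1.2, used in both directions, then shows that *(1.6) is strongly convergent if and only if $(W_rS_r,r_n)$ is.*

**Lemma 1.3** ([5]) *The iterates of an odd firmly nonexpansive self-mapping of $H$ converge in norm to a fixed point, from every starting point.*

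## 2 Equivalence and nonequivalence theorems

**Lemma 2.1** *For each pattern $T$ there are a constant $\kappa$, finitely many numbers $c_k>0$ and indices $\iota(k)$, with $\sum_{\iota(k)=i}c_k=w_i(T)$, having the following property. For every $r>0$ and $x\in H$ there exist $y_k\in H$, $a_k\in A_{\iota(k)}y_k$ and $\sigma\ge0$ such that*

$$T_rx=x-r\sum_kc_ka_k, \tag{2.1}$$

$$\|T_rx-q\|^2=\|x-q\|^2-2r\sum_kc_k\langle a_k,y_k-q\rangle-\sigma^2\quad\text{for all }q\in H, \tag{2.2}$$

$$\max\{r\|a_k\|,\ \|y_k-x\|,\ \|T_rx-x\|\}\le\kappa\sigma. \tag{2.3}$$

*Proof* We use induction on the construction of $T$. For $I$, take empty sums and $\sigma=0$. For $J^{A_i}_{cr}$, take $y=J^{A_i}_{cr}x$, $a=(x-y)/(cr)$ and $\sigma=\|x-y\|$.

For a composition, join the data of the first factor at $x$ with those of the second factor at the intermediate point, and put $\sigma^2=\sigma_1^2+\sigma_2^2$.

For $\lambda T+(1-\lambda)\hat T$, join the two sets of data at $x$, multiply their coefficients $c_k$ by $\lambda$ and $1-\lambda$ respectively, and put

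$$\sigma^2=\lambda\sigma_1^2+(1-\lambda)\sigma_2^2+\lambda(1-\lambda)\|T_rx-\hat T_rx\|^2.$$

Then (2.2) follows from (1.1). In both cases $\sigma_1$ and $\sigma_2$ are bounded by fixed multiples of $\sigma$, so the triangle inequality gives (2.3). □

**Theorem 2.1** *Let $A_1,\dots,A_m$ be m-accretive with $D\ne\emptyset$. Let $T,\hat T$ be complete patterns with $w(T)=\lambda w(\hat T)$ for some $\lambda>0$. Suppose that either*

(i) *$\{r_n\}\subset(0,\infty)$ is arbitrary and $\hat r_n=\lambda r_n$, or*

(ii) *$\{r_n\}$ and $\{\hat r_n\}$ lie in a compact subset of $(0,\infty)$.*

*Then $(T,r_n)$ is strongly convergent if and only if $(\hat T,\hat r_n)$ is.*

*Proof* Replacing $\hat T_r$ by $\hat T_{\lambda r}$ and $\hat r_n$ by $\hat r_n/\lambda$, we may assume that both patterns have the same weight $w$. Let $\{x_n\}$ be an orbit of the first scheme. Let $\{z_j\}_{j\ge N}$ be the orbit of the second with $z_N=x_N$. Hats denote the data of Lemma 2.1 for the second orbit, and $M$ denotes constants independent of $N$. Taking $q\in D$ in (2.2) and using accretivity gives

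$$\sum_n\sigma_n^2<\infty,\qquad\sum_{j\ge N}\hat\sigma_j^2\le d(x_N)^2. \tag{2.4}$$

The argument has three steps.

Step 1. Interpolation of the orbits.

Put $t_N=0$ and $t_{n+1}=t_n+r_n$. Let $X$ be affine on each $[t_n,t_{n+1}]$, with $X(t_n)=x_n$. On this interval $X'=-\sum c_ka_k$, and we set

$$g(t)=2\sum_kc_k\langle a_k,y_k-X(t)\rangle.$$

For fixed $q$,

$$\frac d{dt}\|X-q\|^2=g-2\sum_kc_k\langle a_k,y_k-q\rangle.$$

Hence (2.2) and (2.3) give

$$\int_{t_n}^{t_{n+1}}g=-\sigma_n^2,\qquad\int_{t_n}^{t_{n+1}}|g|\le M\sigma_n^2. \tag{2.5}$$

Define $\hat t_j$, $Z$ and $\hat g$ in the same way from the second orbit.

Step 2. Comparison of the two curves.

Put $\pi_{kl}=c_k\hat c_l/w_i$ if $\iota(k)=\hat\iota(l)=i$, and $\pi_{kl}=0$ otherwise. Since the weights agree, $\sum_l\pi_{kl}=c_k$ and $\sum_k\pi_{kl}=\hat c_l$. On $(t_n,t_{n+1})\cap(\hat t_j,\hat t_{j+1})$ we therefore have

$$\begin{aligned}\frac d{dt}\|X-Z\|^2&=g+\hat g-2\sum_kc_k\langle a_k,y_k-Z\rangle-2\sum_l\hat c_l\langle\hat a_l,\hat y_l-X\rangle\\&=g+\hat g-2\sum_{k,l}\pi_{kl}\big[\langle a_k-\hat a_l,y_k-\hat y_l\rangle+\langle a_k,\hat y_l-Z\rangle+\langle\hat a_l,y_k-X\rangle\big].\end{aligned}$$

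The first term in the bracket is nonnegative. By (2.3), the other two are bounded in absolute value by $M\sigma_n\hat\sigma_j(r_n^{-1}+\hat r_j^{-1})$. Under either hypothesis, $r_n/\hat r_j$ is bounded above and away from zero on overlapping intervals. Thus

$$\frac d{dt}\|X-Z\|^2\le g+\hat g+M\frac{\sigma_n}{\sqrt{r_n}}\frac{\hat\sigma_j}{\sqrt{\hat r_j}}. \tag{2.6}$$

Step 3. Transfer of strong convergence.

Integrate (2.6) over $[0,t_n]$. By (2.5), complete intervals contribute nonpositive amounts to the integrals of $g$ and $\hat g$. The contribution of the last incomplete interval tends to zero. The Cauchy-Schwarz inequality and (2.4) yield

$$\limsup_{n\to\infty}\|x_n-Z(t_n)\|^2\le M\,d(x_N)\Big(\sum_{n\ge N}\sigma_n^2\Big)^{1/2}.$$

If the second scheme is strongly convergent, then $d(Z(t_n))\to0$, so the right side bounds $\lim d(x_n)^2$. Letting $N\to\infty$ gives $d(x_n)\to0$. The converse follows by symmetry. □

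**Theorem 2.2** *Let $A_1,\dots,A_m$ be m-accretive with $D\ne\emptyset$. Let the indices in (1.5) be independent, with $\mathbb P(i_n=i)=w_i>0$, and put $V=\sum w_iJ_i$.*

(i) *If $V$ is strongly convergent, then for every $x_1$ the sequence (1.5) converges in norm to a point of $D$ almost surely.*

(ii) *Otherwise, for every $\varepsilon>0$ there is $x_1$ for which this event has probability less than $\varepsilon$.*

*Proof* Put $v(x)=\sum w_i\|J_ix-x\|^2$. By (1.2), $\sum\mathbb Ev(x_n)<\infty$, and $\sum v(z_n)<\infty$ along every orbit of $V$. Let $\xi$ be a random index with law $w$. Since $\mathbb EJ_\xi x=Vx$,

$$\mathbb E\|J_\xi x-Vz\|^2=\|Vx-Vz\|^2+\mathbb E\|J_\xi x-Vx\|^2\le\|x-z\|^2+v(x). \tag{2.7}$$

Next put $a=(J_\xi x-J_\xi z)-(x-z)$ and $b=J_\xi z-Vz$. Then $\mathbb Eb=0$ and $\mathbb E\|b\|^2\le v(z)$. By (1.2),

$$\mathbb E\|J_\xi x-Vz\|^2\le\|x-z\|^2+\mathbb E\big[-\|a\|^2+2\langle a,b\rangle+\|b\|^2\big]\le\|x-z\|^2+2v(z). \tag{2.8}$$

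In case (i), (2.7) gives $\mathbb E\|x_n-V^{n-N}x_N\|^2\le\sum_{k\ge N}\mathbb Ev(x_k)$. By Fatou's lemma, the same bound holds for $\mathbb E\lim d(x_n)^2$. Now let $N\to\infty$.

In case (ii), take an orbit of $V$ with $d(z_n)\ge R>0$, and put $x_1=z_N$. By (2.8), $\mathbb E\|x_n-z_{N+n-1}\|^2\le2\sum_{k\ge N}v(z_k)$. Fatou's lemma gives

$$R^2\,\mathbb P\big(d(x_n)\to0\big)\le2\sum_{k\ge N}v(z_k),$$

and the right side tends to zero as $N\to\infty$. □

When $A_i=\partial\varphi_i$, we normalize so that $\min\varphi_i=0$.

**Theorem 2.3** *Let $A_1,\dots,A_m$ be subdifferentials with $D\ne\emptyset$. Let $T,\hat T$ be any complete patterns, and let $\{r_n\},\{\hat r_n\}$ be positive sequences with $0<\inf r_n/\hat r_n\le\sup r_n/\hat r_n<\infty$. Then $(T,r_n)$ is strongly convergent if and only if $(\hat T,\hat r_n)$ is.*

*Proof* By Theorem 2.1(i), each scheme is equivalent to one of the form

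$$x_{n+1}=J^{A_m}_{s_{m,n}}\cdots J^{A_1}_{s_{1,n}}x_n,$$

with arrays $s_{i,n}=w_i(T)r_n$ and $\hat s_{i,n}=w_i(\hat T)\hat r_n$, respectively. Geometric interpolation joins these arrays by a finite chain in which corresponding entries of neighboring arrays have ratios in $[4/5,5/4]$. It suffices to compare two neighbors.

Let $y=J^{A_i}_sx$ and $\hat y=J^{A_i}_{\hat s}z$, with $s/\hat s\in[4/5,5/4]$, and let $p\in D$. The subgradient inequality gives

$$\begin{aligned}\|y-\hat y\|^2-\|x-z\|^2&\le-2\langle(x-y)-(z-\hat y),y-\hat y\rangle\\&\le2(s-\hat s)\big(\varphi_i(\hat y)-\varphi_i(y)\big)\\&\le\tfrac14\big[2s\varphi_i(y)+2\hat s\varphi_i(\hat y)\big]\\&\le\tfrac14\big[\|x-p\|^2-\|y-p\|^2+\|z-p\|^2-\|\hat y-p\|^2\big].\end{aligned}$$

Suppose one scheme has an orbit with $d(x_n)\downarrow R>0$. Choose $N$ with $d(x_N)<\sqrt2R$, start the other scheme at $z_N=x_N$, and let $p$ be the point of $D$ nearest to $x_N$. Summing over all resolvent steps gives

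$$\|x_n-z_n\|^2\le\tfrac12d(x_N)^2<R^2.$$

Thus $\{z_n\}$ is bad as well. □

**Remark 2.1** The next lemma supplies the bad orbits in the remaining two theorems. We write $\{e_j\}$ for the standard basis of $\ell^2$.

**Lemma 2.2** *Let $M\ge1$. There exist a partition of $\mathbb N$ into consecutive finite intervals $\Sigma_j$, unit vectors $g_k\in\operatorname{span}\{e_j,e_{j+1}\}$ for $k\in\Sigma_j$, and numbers $\gamma_k,\Lambda_j\ge1$ with the following property. Let*

$$\tau_0=M,\qquad\tau_j\ge\Lambda_j\tau_{j-1},\qquad s_k=\gamma_k/\tau_j\quad(k\in\Sigma_j). \tag{2.9}$$

*Suppose that $\{x_n\}$ lies in the unit ball of $\ell^2$, that $x_1=e_1$, and that*

$$x_{n+1}=x_n-\sum_k\lambda_{k,n}g_k+\sum_j\delta_{j,n}e_j,$$

*where, for all $k$, $j$ and $t>0$,*

(a) *$\lambda_{k,n}\ge0$ and $\sum_{n\le t}\lambda_{k,n}\le Ms_kt$;*

(b) *$\sum_{n>M}s_k\langle g_k,x_n\rangle_+^2\le M$;*

(c) *$\sum_{n\le2\tau_j}|\delta_{j,n}|\le2^{-j-3}$.*

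*Then $\limsup\|x_n\|\ge1/2$.*

*Proof* Let $\Sigma_j$ have $2^{j+4}$ elements, and put $\Delta_j=\pi2^{-j-5}$. As $k$ runs through $\Sigma_j$, let $\theta_k$ run through $0,\Delta_j,\dots,\pi/2-\Delta_j$. Define

$$v_k=\cos\theta_k\,e_j+\sin\theta_k\,e_{j+1},\qquad g_k=\sin\theta_k\,e_j-\cos\theta_k\,e_{j+1}.$$

Then $v_1=e_1$, $v_{k+1}=\cos\Delta_j\,v_k-\sin\Delta_j\,g_k$, and $\langle g_l,v_k\rangle\le0$ whenever $l\le k$.

Put $\eta_k=2^{-k}/(16M)$ and $\Lambda_j=\prod_{l\in\Sigma_j}\eta_l^{-3}$. For $k\in\Sigma_j$ put

$$\gamma_k=\eta_k^{-2}\prod_{l\in\Sigma_j,\ l>k}\eta_l^{-3},\qquad t_k=\tau_j\prod_{l\in\Sigma_j,\ l>k}\eta_l^{3}.$$

With $t_0=M$, we have $t_k\ge\eta_k^{-3}t_{k-1}$ and $s_kt_k=\eta_k^{-2}$. The interval $(t_k,2t_k]$ contains at least $t_k/2$ integers. By (b), one of them, $n_k$, satisfies $\langle g_k,x_{n_k}\rangle\le2M\eta_k$. Put $n_0=1$.

We follow $\langle x_n,v_k\rangle$ for $n_{k-1}\le n\le n_k$, and replace $v_k$ by $v_{k+1}$ at time $n_k$. This quantity starts at $1$ and can decrease in three ways.

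First, the replacement at time $n_k$, $k\in\Sigma_j$, costs at most $\Delta_j^2/2+2M\eta_k$. The sum of these costs is $\pi^2/128+1/8<1/4$.

Second, the terms $-\lambda_{l,n}g_l$ can decrease it only for $n<n_{l-1}$. By (a), their total cost is at most $\sum_l2Ms_lt_{l-1}\le\sum_l2M\eta_l=1/8$.

Third, the terms $\delta_{j,n}e_j$ have no effect after time $2\tau_j$. By (c), they cost at most $1/8$ in total.

Hence $\langle x_{n_k},v_k\rangle\ge1/2$ for every $k$. □

Below we write $\Gamma_j=\sum_{k\in\Sigma_j}\gamma_k$, so that $\sum_{k\in\Sigma_j}s_k=\Gamma_j/\tau_j$. The numbers $\Gamma_j$ do not depend on the choice of $\{\tau_j\}$.

**Theorem 2.4** *Let $m\ge2$ and $w\in(0,\infty)^m$. There exist m-accretive mappings $A_1,\dots,A_m$ in a separable Hilbert space, with $D=\{0\}$, having the following property. For every complete pattern $T$ and every $\{r_n\}$ in a compact subset of $(0,\infty)$, the scheme $(T,r_n)$ is strongly convergent if and only if $w(T)$ is not proportional to $w$.*

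*Proof* We may assume that $\sum w_i=1$. The proof has three steps.

Step 1. Construction of the mappings.

Use Lemma 2.2 with $M=2$. For increasing integers $h_j\ge2$, put

$$\kappa_j=h_j^{-4},\qquad N_j=h_j^7,\qquad\tau_j=2^{-j-5}h_j^8.$$

Choose the $h_j$ recursively so large that (2.9) holds and

$$N_j\Gamma_j/\tau_j\le2^{-j},\qquad N_j\kappa_{j+1}\le2^{-j},\qquad N_{j+1}\kappa_j^2\ge2^j. \tag{2.10}$$

Let $H=\ell^2\oplus\ell^2(\mathbb R^m)$. A point $X=(x,y)$ has blocks $(x^j,y^j)\in\mathbb R\times\mathbb R^m$. Define

$$GX=\Big(\sum_ks_k\langle g_k,x\rangle_+g_k,\ 0\Big).$$

Since $\sum s_k\le1$, this is a convex combination of the zero mapping and projections onto rays. It is therefore firmly nonexpansive.

For $c\in\mathbb R^m$ with $|c|\le1$, let the linear operator $B_c$ act on the $j$th block by

$$(x^j,y^j)\mapsto\big(4\kappa_j^2x^j-\kappa_j\langle c,y^j\rangle,\ \kappa_j(x^jc+y^j)\big).$$

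As $\kappa_j\le1/4$,

$$\|B_cX\|^2\le\sum_j4\kappa_j^2\big(|x^j|^2+|y^j|^2\big)\le\sum_j\big(4\kappa_j^2|x^j|^2+\kappa_j|y^j|^2\big)=\langle B_cX,X\rangle.$$

Thus $B_c$ and $V_c:=I-\frac12(G+B_c)$ are firmly nonexpansive. Also, $V_c$ is positively homogeneous and has $0$ as its only fixed point.

Define $A_i$ by $J_i=V_{(\mathbf e_i-w)/2}$. Since $V_c$ is affine in $c$, every positive probability vector $\hat w$ satisfies $\sum\hat w_iJ_i=V_{(\hat w-w)/2}$. By Theorem 2.1, it remains to prove that $V_c$ is strongly convergent exactly when $c\ne0$.

Along an orbit $X_n=(x_n,y_n)$ of $V_c$ with $\|X_1\|\le1$, firm nonexpansiveness gives

$$\|X_n-X_{n+1}\|^2\le\langle X_n-X_{n+1},X_n\rangle\le\|X_n\|^2-\|X_{n+1}\|^2.$$

Hence $\sum\|X_{n+1}-X_n\|^2\le1$ and

$$\sum_n\Big[\sum_ks_k\langle g_k,x_n\rangle_+^2+\sum_j\big(4\kappa_j^2|x_n^j|^2+\kappa_j|y_n^j|^2\big)\Big]\le2. \tag{2.11}$$

Step 2. The mapping $V_0$ has a bad orbit.

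Start at $(e_1,0)$. Then $y_n=0$ for all $n$, and $\{x_n\}$ has the form in Lemma 2.2 with $0\le\lambda_{k,n}\le s_k$ and $|\delta_{j,n}|\le2\kappa_j^2$. Condition (b) follows from (2.11), and (c) from $4\kappa_j^2\tau_j=2^{-j-3}$. So the orbit is bad.

Step 3. If $c\ne0$, every orbit of $V_c$ tends to zero.

By homogeneity, assume $\|X_1\|\le1$. Since $\|X_n\|$ is nonincreasing, it suffices to show that the mean of $\|X_n\|^2$ over $n\le N_j$ tends to zero as $j\to\infty$.

By (2.11), the blocks with index below $j$ contribute at most $2/(N_j\kappa_{j-1}^2)$ to this mean, and $y^j$ contributes at most $2/(N_j\kappa_j)$. Both bounds tend to zero.

During these steps, the component formed by the blocks with index above $j$ moves by at most

$$N_j\Big(\kappa_{j+1}+\sum_{i\ge j}\Gamma_i/\tau_i\Big)\le3\cdot2^{-j}.$$

Its initial norm also tends to zero as $j\to\infty$.

For the remaining coordinate $x^j$ we use a cross term, as is usual for damped oscillators. Put $\Phi_n=x_n^j\langle c,y_n^j\rangle$. Then

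$$\tfrac12\kappa_j|c|^2|x_n^j|^2=\Phi_n-\Phi_{n+1}-\tfrac12\kappa_jx_n^j\langle c,y_n^j\rangle+(x_{n+1}^j-x_n^j)\langle c,y_{n+1}^j\rangle.$$

Summation, (2.11) and the Cauchy-Schwarz inequality give

$$\tfrac12\kappa_j|c|^2\sum_{n\le N_j}|x_n^j|^2\le2+\sqrt{\kappa_jN_j}+\sqrt{2/\kappa_j}\le5h_j^2.$$

The mean of $|x_n^j|^2$ is therefore at most $10/(|c|^2h_j)$, which tends to zero. □

**Theorem 2.5** *Let $m\ge2$, and let $\omega$ be an order on $\{1,\dots,m\}$. The following statements are equivalent.*

(i) *The order $\omega$ satisfies* (B).

(ii) *For all subdifferentials $A_1,\dots,A_m$ with a common zero, in any real Hilbert space, strong convergence of $W$ implies that of (1.5).*

(iii) *For all such families, strong convergence of (1.5) implies that of $W$.*

*If $i_{n+1}\ne i_n$ for all $n$, the equivalence remains true when (ii) and (iii) are restricted to projections onto closed convex sets, or even onto closed convex cones.*

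Immediate repetitions have no effect on a product of projections. After they are deleted, the theorem therefore decides the question for convex sets for every order.

*Proof* The proof has six steps. The first two establish the sufficiency of (B).

Step 1. Inequalities for one step of $W$ and for one sweep.

Put

$$\psi_i(x)=\min_y\{2\varphi_i(y)+\|x-y\|^2\},\qquad\psi=\frac1m\sum_i\psi_i.$$

The minimum is attained at $J_ix$. Each $\sqrt{\psi_i}$ is $1$-Lipschitz, being an infimum of $1$-Lipschitz functions. Moreover, $\|x-J_ix\|^2\le\psi_i(x)$, and $\psi$ vanishes exactly on $D$.

For $y=J_ix$ and $\hat y=J_iq$, the subgradient inequality gives

$$\begin{aligned}\|y-q\|^2-\|x-q\|^2&=-\|x-y\|^2+2\langle x-y,q-\hat y\rangle+2\langle x-y,\hat y-y\rangle\\&\le-\tfrac12\|x-y\|^2+2\|q-\hat y\|^2+2\varphi_i(\hat y)-2\varphi_i(y)\\&\le-\tfrac12\psi_i(x)+2\psi_i(q).\end{aligned} \tag{2.12}$$

Averaging gives the first of the inequalities

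$$\|Wz-q\|^2\le\|z-q\|^2-\tfrac12\psi(z)+2\psi(q),\qquad\psi(Wz)\le\psi(z). \tag{2.13}$$

For the second, use $J_iz$ as a competitor in $\psi_i(Wz)$, and note that $Wz$ minimizes $q\mapsto\sum\|q-J_iz\|^2$.

Let $u_k$ be the point of an orbit of (1.5) at the beginning of sweep $k$. Let $E_k$ be the sum of $\psi_{i_n}(x_n)$ over this sweep. Then

$$\|u_{k+1}-q\|^2\le\|u_k-q\|^2-\tfrac12E_k+2mL_k\psi(q),\qquad\psi(u_k)\le L_kE_k. \tag{2.14}$$

The first inequality follows from (2.12). For the second, each $i$ equals $i_n$ for some $n$ in the sweep, and

$$\sqrt{\psi_i(u_k)}\le\|u_k-x_n\|+\sqrt{\psi_i(x_n)}\le\sqrt{L_kE_k}.$$

Taking $q\in D$ in (2.13) and (2.14) shows that $\sum_n\psi(W^nz)<\infty$ and $\sum_kE_k<\infty$.

Step 2. Statement (i) implies (ii) and (iii).

Let $L$ be one more than the supremum in (B). Call $N$ *admissible* if $L_N+\cdots+L_{N+k-1}\le Lk$ for all $k\ge1$. Then $1$ is admissible. So are arbitrarily large $N$: the sums $\sum_{j\le k}(L_j-L)$ tend to $-\infty$, and we may let $N-1$ maximize them over $k\ge k_0$. For admissible $N$, the Cauchy-Schwarz inequality also gives $\sum_{j=N}^{N+k-1}L_j^{-1}\ge k/L$.

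Fix an admissible $N$ and a number $\theta>0$. Start with $u=z=u_N$ and repeat the following rule indefinitely. If $\psi(u)\le\theta\psi(z)$, replace $z$ by $Wz$. Otherwise, apply the next sweep to $u$.

Let $\mu_k$ be the value of $\psi(z)$ when sweep $k$ is applied. By (2.13) and (2.14), the $\mu_k$ are nonincreasing and $\mu_k\le L_kE_k/\theta$. At any moment, let $E$ be the sum of the $E_k$ over the sweeps applied so far. Let $\hat E$ be the sum of the values $\psi(z)$ at which $W$ has been applied. Two summations by parts, over the sweeps applied so far, give

$$\sum L_k\mu_k\le L\sum\mu_k\le L^2\sum\frac{\mu_k}{L_k}\le\frac{L^2E}{\theta}. \tag{2.15}$$

Consequently, at every moment,

$$\|u-z\|^2\le\Big(2\theta-\frac12\Big)\hat E+\Big(\frac{2mL^2}{\theta}-\frac12\Big)E. \tag{2.16}$$

Suppose that $W$ is strongly convergent and that (1.5) has an orbit with $d(x_n)\ge R>0$. Take $\theta=1/4$ and an admissible $N$ with $8mL^2\sum_{k\ge N}E_k\le R^2/4$. By (2.16), $d(z)\ge R/2$ throughout, so $z$ moves only finitely often. Then $\mu_k$ is eventually a positive constant, which contradicts (2.15). This proves (ii).

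Suppose instead that (1.5) is strongly convergent and that $W$ has an orbit with $d(z_n)\ge R>0$. Take $N=1$ and $\theta=4mL^2$. Start at a point $z_\nu$ with $8mL^2\sum_{n\ge\nu}\psi(z_n)\le R^2/4$. By (2.16), $d(u)\ge R/2$ throughout, so $u$ moves only finitely often. Its final value satisfies $\psi(u)\le\theta\psi(z_n)\to0$. Hence it lies in $D$, a contradiction. This proves (iii).

Step 3. Constraints that act at every step, and constraints that act once per sweep.

From now on, suppose that (B) fails. Until Step 6, assume also that $\omega$ has no immediate repetitions. Let $K(t)$ be one plus the number of sweeps of $\omega$ completed by time $t$. Then

$$K(t)\to\infty,\qquad\liminf_{t\to\infty}K(t)/t=0. \tag{2.17}$$

By Step 2, the cyclic order is equivalent to $W$. It therefore suffices to separate $\omega$ from the cyclic order in both directions.

A *gate* consists of a set $Q\subset\{1,\dots,m\}$ with $|Q|\ge2$, a unit vector $g\in\ell^2$, and a strength $s>0$. It has its own variable $y\in\mathbb R^Q$, subject to $\sum_{i\in Q}y_i=0$. For each $i\in Q$, it imposes on the $i$th set the constraint

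$$y_i\ge\sqrt s\,\langle g,x\rangle,\qquad x\in\ell^2. \tag{2.18}$$

A *slow device* $(g,s)$ is one gate with $Q=\{1,\dots,m\}$. A *fast device* $(g,s)$ consists of one gate for each two-element set $Q$.

Given countably many devices whose strengths sum to at most $1$, let $H$ be the Hilbert sum of $\ell^2$ and the gate spaces. Let $C_i$ be the closed convex cone defined by all constraints with index $i$, and let $J_i$ be the projection onto $C_i$.

To compute $J_i$, minimize first over the gate variables and then over $x$. The second minimization has a differentiable objective. We find that each gate with $i\in Q$ has a multiplier $\mu\ge0$, which is positive only if (2.18) is an equality at the new point. The gate changes its own variable by $\mu(\mathbf e_i-|Q|^{-1}\mathbf 1)$ and changes $x$ by $-\mu\sqrt s\,g$. Gates with $i\notin Q$ do nothing. Thus, at step $n$, a device changes $x$ by $-\lambda_ng$ for some $\lambda_n\ge0$.

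Put $M=4m^4$. Consider an orbit $X_n=(x_n,y_n)$ in the unit ball, starting at index $n_0$, for either order. If the gate variables of a device start at zero, we claim that

$$\sum_{n\le t}\lambda_n\le Mst,\qquad\text{and}\qquad\sum_{n\le t}\lambda_n\le MsK(t)\ \text{ for a slow device under }\omega. \tag{2.19}$$

Indeed, a gate coordinate can increase only to a value at most $\sqrt s$. Since the coordinates sum to zero, they all stay in $[-(m-1)\sqrt s,\sqrt s]$. During a stretch of steps that omits some $i\in Q$, the coordinate $y_i$ decreases by $|Q|^{-1}\sum\mu$. Hence $\sum\mu\sqrt s\le m^2s$ on that stretch.

Every single step is such a stretch, which gives the first bound in (2.19). Each sweep splits into two stretches that omit an index, namely its last step and the rest, and an unfinished sweep is one such stretch. This gives the second bound.

We also claim that, for a fast device under $\omega$ and for a slow device under the cyclic order,

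$$\sum_{n\ge n_0+m}s\langle g,x_n\rangle_+^2\le M, \tag{2.20}$$

whatever the initial gate variables are. Put $b_n=\sum_{t=n-m}^{n-1}\|X_{t+1}-X_t\|$. By (1.2), $\sum b_n^2\le m^2$. In both cases, the last $m$ indices contain the set $Q$ of some gate of the device. At $X_n$, each constraint of that gate is therefore violated by at most $2b_n$. Summing over $i\in Q$ gives $\sqrt s\langle g,x_n\rangle\le2b_n$, and (2.20) follows.

Step 4. Choice of the devices.

Take the data of Lemma 2.2 for this $M$. Level $j$ consists of the *transport devices* $(g_k,s_k)$, $k\in\Sigma_j$, and two *damping devices* $(\pm e_j,\kappa_j)$.

Put $\varepsilon_j=2^{-j-5}/M$. By (2.17), there are arbitrarily large real numbers $N_j$ such that

$$N_j\ge j^3\Gamma_jK_j/\varepsilon_j,\qquad K_j:=K(2N_j). \tag{2.21}$$

We make two constructions.

| Case | Transport | Damping | $\tau_j$ | $\kappa_j$ | Failing order | Convergent order |
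|---|---|---|---|---|---|---|
| I | fast | slow | $N_j$ | $\varepsilon_j/K_j$ | $\omega$ | cyclic |
| II | slow | fast | $j\Gamma_jK_j$ | $\varepsilon_j/\tau_j$ | cyclic | $\omega$ |

Put $\rho_0=1$ and $\rho_j=j^2/\kappa_j$. In either case, $\tau_j\to\infty$ and $\kappa_j\to0$ as $N_j\to\infty$. We can thus choose the $N_j$ recursively so that (2.9) holds, the $\kappa_j$ decrease, and

$$\Gamma_j/\tau_j+2\kappa_j\le2^{-j}/\rho_{j-1}. \tag{2.22}$$

In particular, the strengths sum to at most $1$.

At a point of $D=\bigcap C_i$, summing (2.18) over $i\in Q$ gives $\langle g,x\rangle\le0$ for every device. The damping devices force $x=0$, and then every gate variable vanishes. Thus $D=\{0\}$.

Step 5. The two orders behave as stated in the table.

Run the failing order from $X_1=(e_1,0)$. Conditions (a) and (b) of Lemma 2.2 follow from (2.19) and (2.20). Up to time $2\tau_j$, the damping devices of level $j$ cause a total displacement of at most $2M\kappa_jK_j$ in Case I, and at most $4M\kappa_j\tau_j$ in Case II. Both are at most $2^{-j-3}$. So (c) holds, and the orbit is bad.

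Now run the other order, from any index. By homogeneity, density and nonexpansiveness, it suffices to treat a starting point in the unit ball with finitely many nonzero coordinates. Let $j$ be large. Applying (2.20) to the damping devices, we find $n\in(\rho_j,2\rho_j]$ with

$$\sum_{i\le j}\langle x_n,e_i\rangle^2\le\frac2{\rho_j}\cdot\frac{2Mj}{\kappa_j}=\frac{4M}j.$$

The coordinates of $x$ above $j$ start at zero. They are changed only by the transport devices of level $j$ and by devices of higher levels. By (2.19) and (2.22), the higher levels contribute at most $2M2^{-j}$ up to time $2\rho_j$.

In Case I, the transport devices of level $j$ contribute at most $2M\rho_j\Gamma_j/\tau_j\le2M/j$, by (2.21). In Case II, (2.21) gives $\rho_j\le N_j$, so they contribute at most $MK_j\Gamma_j/\tau_j=M/j$. Hence $\liminf\|x_n\|=0$.

All but finitely many gate variables stay bounded in norm by $m^2\sqrt s$, so $\{y_n\}$ is relatively compact. The orbit therefore has a norm cluster point $X^*$.

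A standard argument shows that $X^*\in D$. Otherwise, whenever the orbit comes within $\delta$ of $X^*$, it remains there until the first use of an index $i$ with $J_iX^*\ne X^*$. That step has length at least $\|J_iX^*-X^*\|-2\delta$. For small $\delta$, this contradicts $\|X_{n+1}-X_n\|\to0$. Thus $X^*=0$, and $X_n\to0$.

Case I now disproves (ii), and Case II disproves (iii).

Step 6. Orders with repetitions.

For a general order violating (B), define $C_i$ using only the slow devices, and put

$$\varphi_i(x,y)=\begin{cases}\frac12\sum_{\text{fast }(g,s)}s\langle g,x\rangle_+^2,&(x,y)\in C_i,\\+\infty,&\text{otherwise}.\end{cases}$$

The resolvents of $A_i=\partial\varphi_i$ are positively homogeneous, $D=\{0\}$, and the slow devices act as before. A fast device now has $\lambda_n=s\langle g,x_{n+1}\rangle_+\le s$, which gives (2.19). It satisfies (2.20) because

$$2\varphi_{i_n}(X_{n+1})\le\|X_n\|^2-\|X_{n+1}\|^2.$$

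Steps 4 and 5 therefore apply without further change. □

**Corollary 2.1** *Let $A_1,\dots,A_m$ be subdifferentials with $D\ne\emptyset$, and let $\{r_n\}$ lie in a compact subset of $(0,\infty)$. Then either all or none of the following schemes are strongly convergent:*

(a) *the scheme* (P), *for any complete pattern;*

(b) *the scheme (1.6), with summable $\alpha_n,\beta_n,\vartheta_n$;*

(c) *the scheme (1.5), for any order satisfying* (B);

(d) *the greedy scheme, which takes for $i_n$ the least index maximizing $\psi_i(x_n)$.*

*The first alternative holds if and only if independent random products, with any fixed positive probabilities, converge in norm to a point of $D$ almost surely from every starting point. For projections, no restriction on $\{r_n\}$ is needed, and (d) projects onto a remotest set.*

*Proof* Apart from (d), this follows from Lemma 1.2 and Theorems 2.2, 2.3 and 2.5. A greedy step satisfies (2.14) with $L_k=1$, so Step 2 of the last proof applies to it. □

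**Remark 2.2** A result about one scheme now transfers to all the others in Corollary 2.1. By Lemma 1.3, they all converge strongly for even convex functions, and in particular for convex sets symmetric about the origin. They all fail for Hundal's pair of sets [7]. For arbitrary odd m-accretive mappings, Lemmas 1.2 and 1.3 with Theorems 2.1 and 2.2 give strong convergence of (a) and (b), and almost sure convergence of independent random products.

**Remark 2.3** Condition (B) allows unbounded gaps. It holds for almost every realization of a stationary ergodic sequence in which each index has positive probability. Indeed, for some fixed length, the windows containing all indices have positive density, and each of them contains the end of a sweep. The exceptional null set does not depend on the mappings or on the starting point.

**Remark 2.4** Our equivalences concern all orbits together. We do not claim that two schemes behave alike from one prescribed starting point, or that they have the same limit. We also do not characterize the deterministic orders equivalent to $W$ for general m-accretive mappings. Theorem 2.4, applied to periodic orders with unequal frequencies, shows that (B) is not sufficient there.
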